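\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Closed-Loop Nash Equilibria for Nonlinear Stochastic Differential Games with Short Delays in the Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

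\begin{document}
\maketitle

\begin{abstract}
We study the Hamilton--Jacobi--Bellman system of $N$-player games in which the controls enter the drift linearly through delay measures, point masses included. The noise is additive and nondegenerate, the uncontrolled drift and the state costs are bounded together with all their derivatives, and the control costs are analytic and strongly convex. The system is of first order in the memory of the controls. With two or more players it can be elliptic in these variables, and hence ill-posed in the sense of Hadamard. We show that the noise creates enough analyticity to compensate. If the drift and the state costs depend only on the current state, then for every horizon and all sufficiently short delays the system has a mild solution, smooth in the state and unique among those that are analytic in the memory. It gives a subgame-perfect Nash equilibrium in Lipschitz feedbacks. For path-dependent data the same holds whenever the undelayed system has a smooth solution. For zero uncontrolled drift and quadratic control costs, delays of any length are allowed if $L^2T/\sigma^2$ is small, where $L$ is the Lipschitz constant of the state costs, $T$ the horizon and $\sigma$ the volatility. An example with a path-dependent cost shows that this condition is sharp up to a constant.
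\end{abstract}

\section{Introduction}

Closed-loop equilibria of stochastic differential games are usually found by dynamic programming. In the standard case $N$ players act on a diffusion
\[
dx_s=\Big(b(s,x_s)+\sum_{j=1}^N B^j\al^j_s\Big)ds+\sigma\,dw_s ,
\]
and player $i$ minimizes
\[
\bE\Big[g^i(x_T)+\int_0^T\big(\ell^i(s,x_s)+c^i(\al^i_s)\big)ds\Big].
\]
The values of the players solve a coupled system of Hamilton--Jacobi--Bellman (HJB) equations. For $\sigma>0$ the system is uniformly parabolic and has a well-developed existence theory \cite{friedman,bf,xz,jackson}. For $\sigma=0$ it is in general not hyperbolic, and its Cauchy problem is ill-posed, as Bressan and Shen observed \cite{bs1,bs2}.

In this paper the controls act with delay:
\begin{equation}\label{eq:state}
dx_s=\Big(b(s,x)+\sum_{j=1}^N\int_{[0,\tau]}\mu^j(d\theta)\,\al^j_{s-\theta}\Big)ds+\sigma\,dw_s .
\end{equation}
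Saporito \cite{saporito} derived the HJB system of such games with the functional It\^o calculus of \cite{dupire} and gave a verification theorem. That theorem presupposes a smooth solution. Our aim is to construct one.

A simple example shows the difficulty. Take two players, $dx_s=(\al^1_{s-\tau}+\al^2_{s-\tau})ds+\sigma dw_s$, $T=2\tau$, control costs $a^2/2$ and state costs $g^i(x_T-x_\tau)$. Before time $\tau$ the payoff-relevant variable is $\xi_t=\int_0^t(\al^1_r+\al^2_r)dr$, which carries no noise. With $p=\partial_\xi v^1$ and $q=\partial_\xi v^2$, the HJB system on $[0,\tau]$ reads
\begin{equation}\label{eq:toy}
\partial_tv^1=\tfrac12p^2+pq,\qquad \partial_tv^2=\tfrac12q^2+pq,\qquad v^i(\tau,\xi)=\bE\,g^i(\xi+\sigma w_\tau).
\end{equation}
Its linearization at $(p,q)=(\lambda,-\lambda)$, $\lambda>0$, is the Cauchy--Riemann system, which amplifies the frequency $\zeta$ by $e^{\lambda|\zeta|\tau}$. So a delay, however short, brings back the ill-posedness of deterministic games. On the other hand, the noise has already damped this frequency by $e^{-\sigma^2\zeta^2\tau/2}$, and the product of the two factors is at most $e^{\lambda^2\tau/2\sigma^2}$.

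In a general game, damping and amplification act at the same time, on infinitely many variables, and interact nonlinearly. Our main tool, Theorem~\ref{thm:smoothing}, is an estimate that balances them. Under the assumptions of Section~\ref{sec:games} (additive nondegenerate noise, bounded smooth data, analytic strongly convex control costs) it has the following consequences.
\begin{itemize}
\item If $b$ and the state costs depend only on the current state, then for every $N$, every $T$ and costs of any size, the HJB system is solvable for all small $\tau$. The solution gives a subgame-perfect equilibrium, whose values are within $O(\tau)$ of those of the undelayed game (Theorem~\ref{thm:markov}).
\item For path-dependent data, the system is solvable for small $\tau$ whenever the undelayed system has a smooth solution (Theorem~\ref{thm:short}).
\item For $b=0$ and quadratic control costs, it is solvable for all delays if $L^2T/\sigma^2$ is small, where $L$ is the Lipschitz constant of the state costs (Theorem~\ref{thm:any}).
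\end{itemize}
In each case the solution is analytic in the memory of the controls, although the state costs need not be analytic, and it is unique with this property.

As far as we know, solutions of this system for a fixed number $N\ge2$ of players have been obtained only in linear-quadratic models, such as the systemic risk game of \cite{cfms}, revisited in \cite{saporito}. Linear-quadratic mean field games with memory are treated in \cite{fz,fmp}. For a single controller much more is available. Gozzi and Masiero \cite{gm1,gm2} construct mild solutions from a partial smoothing property of the transition semigroup, see also \cite{bdf}, and de Feo \cite{defeo} uses viscosity solutions for distributed delays. Partial smoothing is the closest precedent for our approach. It recovers a derivative in the control direction over short times. In \eqref{eq:toy} no derivative is recovered before time $\tau$, and there is no comparison principle either.

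We use instead analytic norms with a varying radius, a device from the Cauchy--Kovalevskaya theory and from Gevrey energy estimates \cite{nirenberg,ft}, together with the basic estimate for backward SDEs \cite{pp}. The new point is that each memory variable loses analyticity only during a period of length $\tau$, while the noise keeps supplying new variables that are analytic. The radius therefore does not shrink as the horizon grows.

The rest of this introduction sets up the calculus we need. Section~\ref{sec:games} describes the game, Section~\ref{sec:smoothing} proves the smoothing estimate, and Section~\ref{sec:solve} solves the HJB system. Section~\ref{sec:examples} contains examples and counterexamples.

\subsection{Functional Derivatives and Mild Solutions}\label{sec:calculus}

Fix $T>0$, $\sigma>0$ and an $n$-dimensional Brownian motion $w$ with its augmented filtration. Let $\bB$ be the space of c\`adl\`ag paths $\om:[0,T]\to\bR^n$, with the supremum norm and the $\sigma$-field generated by the evaluations. Vectors and tensors carry the Euclidean norm.

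We write $\cC$ for the class of measurable functionals $f(t,\om)$, with values in a Euclidean space, that are infinitely Fr\'echet differentiable in $\om$ and such that $f$ and each of its derivatives is bounded. The symbol $\nabla^lf$ stands for a derivative $\nabla^lf[\psi_1,\dots,\psi_l]$ in fixed directions with $\|\psi_i\|_\infty\le1$. A supremum involving $\nabla^l$ is also taken over these directions. With $(e_i)$ the basis of $\bR^n$, define
\[
D_sf=\big(\nabla f[e_i\one_{[s,T]}]\big)_{i\le n}\quad(s\le T),\qquad D_sf=0\quad(s>T).
\]
Testing $\nabla f$ on step functions shows that $s\mapsto D_sf(t,\om)$ has total variation at most $C\sup|\nabla f|$. Moreover,
\begin{equation}\label{eq:cm}
\nabla f\Big[\int_0^\cdot\beta_sds\Big]=\int_0^T\beta_s\cdot D_sf\,ds,\qquad \beta\in L^1 .
\end{equation}
This follows from Riemann sums when $\beta$ is a step function, and by density in general.

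The free evolution from $(t,\om)$ is the path-valued process $\om^t_u=\om+\sigma(w_{\cdot\wedge u}-w_{\cdot\wedge t})$, $u\ge t$. For $f,h\in\cC$ and $I=[t_0,t_1]$, we say that \emph{$f$ has source $h$ on $I$} if
\begin{equation}\label{eq:mild}
f(t,\om)=\bE\Big[f(t_1,\om^t_{t_1})+\int_t^{t_1}h(u,\om^t_u)\,du\Big],\qquad t\in I,\ \om\in\bB .
\end{equation}
This is the mild form of $\partial_tf+\frac{\sigma^2}2\operatorname{tr}D_tD_tf+h=0$. A terminal value and a source in $\cC$ define an element of $\cC$ through \eqref{eq:mild}. The property passes to subintervals and to unions of adjacent intervals. Also, $\nabla^lf$ has source $\nabla^lh$, so every derivative of $f$ is uniformly continuous in $(t,\om)$, uniformly in the directions.

\begin{lemma}[It\^o Formula]\label{lem:ito}
If $f$ has source $h$ on $I$, then for $t\le u$ in $I$,
\[
df(u,\om^t_u)=-h(u,\om^t_u)\,du+\sigma D_uf(u,\om^t_u)\cdot dw_u .
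\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the random variable inside the expectation in \eqref{eq:mild}. Its conditional expectation at time $u$ is $f(u,\om^t_u)+\int_t^uh(r,\om^t_r)dr$. By \eqref{eq:cm}, its Malliavin derivative at time $u$ is $\sigma D_uf(t_1,\om^t_{t_1})+\sigma\int_u^{t_1}D_uh(r,\om^t_r)dr$. The conditional expectation of the latter at time $u$ is $\sigma D_uf(u,\om^t_u)$. The Clark--Ocone formula gives the result.
\end{proof}

\section{Main results}

\subsection{Stochastic Differential Games with Delayed Controls}\label{sec:games}

The following assumptions hold throughout.
\begin{enumerate}
\item[(A1)] $\tau\in[0,T]$, and $\mu^j$ is a finite $n\times d_j$ matrix-valued measure on $[0,\tau]$, $j=1,\dots,N$. We put $\mu^0=\mathrm{Id}\,\delta_0$ and fix $K\ge2\sum_{j=0}^N|\mu^j|([0,\tau])$, the variation being taken in operator norm.
\item[(A2)] The drift $b$ belongs to $\cC$, and $b(t,\om)$ depends only on $t$ and $\om|_{[0,t]}$. The state cost $G=(G^1,\dots,G^N):\bB\to\bR^N$ belongs to $\cC$.
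\item[(A3)] The control cost $c^j$ is real analytic and strongly convex on an open convex set $\cA^j\subset\bR^{d_j}$, its gradient maps $\cA^j$ onto $\bR^{d_j}$, and $\min c^j=0$.
\end{enumerate}
Running state costs are included in $G$. A constant invertible volatility matrix is reduced to our case by a linear change of variables. Assumption (A3) covers $|a|^2/2$, and also bounded controls with an entropic cost. It implies that
\[
H^j(q)=\min_{a\in\cA^j}\{a\cdot q+c^j(a)\}
\]
and the minimizer $\widehat a^j(q)=\nabla H^j(q)$ are real analytic on $\bR^{d_j}$, that $\widehat a^j$ is Lipschitz, and that $H^j(0)=0$.

As state variable we use the \emph{predicted path}, in the spirit of \cite{vz}. It is the past of $x$, continued by the future effect of the controls already chosen. Let $\kappa^j(\theta)=\mu^j([0,\theta])$, with $\kappa^j(\theta)=0$ for $\theta<0$. Starting from $(t,\om)$, the predicted path evolves by
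\begin{equation}\label{eq:pred}
\om_u=\om+\int_t^u\Big(b(r,\om_r)\one_{[r,T]}+\sum_{j=1}^N\kappa^j(\cdot-r)\al^j_r\Big)dr+\sigma(w_{\cdot\wedge u}-w_{\cdot\wedge t}),
\end{equation}
where the integral is taken pointwise. For $t=0$ and constant $\om$, the path $x=\om_T$ solves \eqref{eq:state}, with controls equal to zero at negative times. A control $\al^i$ is admissible if it is progressively measurable, square integrable and $\cA^i$-valued. Player $i$ minimizes
\[
J^i(t,\om,\al)=\bE\Big[G^i(\om_T)+\int_t^Tc^i(\al^i_u)\,du\Big].
\]

\begin{definition}[Equilibrium]\label{def:nash}
Let $\phi^j(t,\om)\in\cA^j$ be bounded measurable feedbacks, uniformly Lipschitz in $\om$. They form a \emph{subgame-perfect Nash equilibrium} if
\[
J^i(t,\om,\phi)\le J^i(t,\om,(\phi^{-i},\al^i))
\]
for all $(t,\om)$, all $i$ and all admissible $\al^i$. On the right, each player $j\ne i$ uses $\al^j_u=\phi^j(u,\om_u)$ along the path produced by the deviation.
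\end{definition}

In both cases \eqref{eq:pred} has a unique strong solution, by Picard iteration. As in the HJB approach of \cite{cfms,saporito}, the feedbacks see the state and the effect of the recent controls.

The derivative in the direction controlled by player $j$ is
\[
\cD_jf(t,\om)=\int_{[0,\tau]}\mu^j(d\theta)^\top D_{t+\theta}f(t,\om).
\]
In particular $\cD_0f=D_tf$. We write $\cD=(\cD_0,\dots,\cD_N)$, and $q^i_j$ for the variable that stands for $\cD_jV^i$. The HJB system is
\begin{equation}\label{eq:hjb}
\left\{\begin{array}{l}
\partial_tV+\frac{\sigma^2}{2}\operatorname{tr}D_tD_tV+F(t,\om,\cD V)=0,\\[4pt]
V(T,\om)=G(\om),
\end{array}\right.
\end{equation}
where
\[
F^i(t,\om,q)=b(t,\om)\cdot q^i_0+\Phi^i(q),\qquad
\Phi^i(q)=H^i(q^i_i)+\sum_{1\le j\le N,\ j\ne i}\widehat a^j(q^j_j)\cdot q^i_j .
\]
This is the system of \cite{saporito}, written in terms of the predicted path. The vertical derivative $\Delta_x$ used there corresponds to $D_t$. The terms of the horizontal derivative and of the drift that contain the current control $a^j$ combine to $a^j\cdot\cD_jV$. We use only the mild form of the system.

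\begin{definition}\label{def:regular}
A \emph{smooth solution} of \eqref{eq:hjb} is a functional $V\in\cC$ with $V(T,\cdot)=G$ that has source $F(\cdot,\cdot,\cD V)$ on $[0,T]$. It is \emph{analytic in the memory} if there is a constant $C$ such that
\begin{equation}\label{eq:analytic}
\sup_{t,\om}\int_{(t,t+\tau]^k}|D_{s_1}\cdots D_{s_k}\nabla V(t,\om)|^2ds\le C^{k}(k!)^2,\qquad k\ge1 .
\end{equation}
\end{definition}

\begin{remark}
By Taylor's formula, \eqref{eq:analytic} makes $V(t,\om+\int_0^\cdot\beta)$ a convergent power series in the committed drift $\beta\in L^2(t,t+\tau)$ near $\beta=0$. The linear-quadratic ansatz of \cite{cfms,saporito} is a series of this kind that stops at order two.
\end{remark}

We first record the verification theorem of \cite{saporito} in the form we need.

\begin{theorem}[Verification]\label{thm:verif}
If $V$ is a smooth solution, then $\phi^j=\widehat a^j(\cD_jV^j)$ is a subgame-perfect Nash equilibrium, and $J^i(t,\om,\phi)=V^i(t,\om)$.
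\end{theorem}

\begin{proof}
The feedbacks are bounded and Lipschitz because $V\in\cC$. We claim that, along \eqref{eq:pred} and for any admissible controls,
\begin{equation}\label{eq:itoc}
dV^i(u,\om_u)=\Big(\sum_{j=1}^N\al^j_u\cdot\cD_jV^i-\Phi^i(\cD V)\Big)du+\sigma D_uV^i\cdot dw_u .
\end{equation}
Take a partition $(u_k)$. On $[u_k,u_{k+1}]$ let $\bar\om_u$ be the free evolution from $(u_k,\om_{u_k})$. Then
\[
\|\om_u-\bar\om_u\|_\infty\le\eps_k:=C\int_{u_k}^{u_{k+1}}(1+|\al_r|)dr,
\]
and $\bE\sum_k\eps_k^2\to0$ with the mesh. Lemma~\ref{lem:ito} gives the increment of $V^i$ along $\bar\om$. By Taylor's formula, \eqref{eq:cm} and Fubini's theorem, $V^i(u_{k+1},\om_{u_{k+1}})-V^i(u_{k+1},\bar\om_{u_{k+1}})$ equals
\[
\int_{u_k}^{u_{k+1}}\Big(b(r,\om_r)\cdot D_rV^i+\sum_{j=1}^N\al^j_r\cdot\int\mu^j(d\theta)^\top D_{r+\theta}V^i\Big)dr+O(\eps_k^2),
\]
with the derivatives evaluated at $(u_{k+1},\bar\om_{u_{k+1}})$. Sum over $k$ and let the mesh tend to zero. The source is Lipschitz in $\om$ and $\nabla V$ is uniformly continuous, so \eqref{eq:itoc} follows.

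If the players $j\ne i$ use $\phi^j$, then \eqref{eq:itoc} gives
\[
J^i(t,\om,(\phi^{-i},\al^i))-V^i(t,\om)=\bE\int_t^T\big(c^i(\al^i_u)+\al^i_u\cdot\cD_iV^i-H^i(\cD_iV^i)\big)du .
\]
The integrand is nonnegative, and it vanishes for $\al^i_u=\phi^i(u,\om_u)$.
\end{proof}

\subsection{The Smoothing Estimate}\label{sec:smoothing}

By (A1) there is a probability measure $m$ on $[0,\tau]$ with
\[
\sum_{j=0}^N|\mu^j|\le Km,\qquad m(\{\tau\})\ge\tfrac12 .
\]
Let $I=[t_0,t_1]$ have length at most $\delta$, and let $\eps\in(0,1]$. Let $\eta(t,s)$ be a smooth function such that
\begin{equation}\label{eq:eta}
\partial_t\eta=\eta/\delta,\qquad \eps\le\eta(t,s)\le1\quad\text{for }t\in I,\ t\le s\le t+\tau .
\end{equation}
Define the weight
\[
\rho(t,s)=\frac{\sigma^2}{16}\,\eta(t,s)\,m([s-t,\tau])\quad\text{if }t<s\le t+\tau,\qquad\rho(t,s)=0\quad\text{otherwise}.
\]
For $f\in\cC$ and each point $(t,\om)$, put $a_0(f)=|f|$ and
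\[
a_k(f)=\frac1{k!}\Big(\int|D_{s_1}\cdots D_{s_k}f|^2\prod_{i=1}^k\rho(t,s_i)\,ds\Big)^{1/2},\qquad
[f]_\gamma^2=\sum_{k\ge0}(k+1)^\gamma a_k(f)^2 .
\]
We use $\gamma=2$ and $\gamma=3$. We write $[f]^\circ_\gamma$ when the term $k=0$ is omitted. Sources are measured by
\[
\|h\|_I^2=\sup_{t\in I,\ \om}\ \bE\int_t^{t_1}[h]_2^2(u,\om^t_u)\,du .
\]
Each $a_k(f)$ is bounded, but the sums may be infinite. If $\tau=0$, then $[f]_\gamma=|f|$.

\begin{theorem}[Smoothing Estimate]\label{thm:smoothing}
If $f$ has source $h$ on $I$, then
\begin{equation}\label{eq:smoothing}
\max\Big\{\sup_{I\times\bB}[f]_3,\ \frac{\sigma\sqrt\eps}{4K}\|\cD f\|_I\Big\}\le2\sup_\om\,[f]_3(t_1,\om)+2\sqrt\delta\,\|h\|_I .
\end{equation}
\end{theorem}

\begin{proof}
Fix $(t,\om)$. Inside expectations, functionals are evaluated at $(u,\om^t_u)$. For $s=(s_1,\dots,s_k)$ write $D^k_s=D_{s_1}\cdots D_{s_k}$. Since $D^k_sf$ has source $D^k_sh$, Lemma~\ref{lem:ito} shows that $E_s(u)=\bE|D^k_sf|^2$ is absolutely continuous, with
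\[
E_s'(u)=\sigma^2\,\bE|D^k_sD_uf|^2-2\,\bE\big[D^k_sf\cdot D^k_sh\big].
\]

The function $u\mapsto\rho(u,s_i)$ is right-continuous and of bounded variation. Its differential has three parts:
\begin{enumerate}
\item[(i)] $\rho(u,s_i)\,du/\delta$;
\item[(ii)] $\frac{\sigma^2}{16}\eta(u,s_i)$ times the image of $m|_{(0,\tau]}$ under $\theta\mapsto u=s_i-\theta$;
\item[(iii)] a downward jump at $u=s_i$, of size at most $\sigma^2/16$.
\end{enumerate}
For almost every $s$, no two of the factors $\rho(\cdot,s_i)$ have a common jump. Apply the product rule to $e^{(u-t)/\delta}E_s(u)\prod_i\rho(u,s_i)$ on $(t,t_1]$, integrate over $s$, and divide by $(k!)^2$. In the terms of type (ii) substitute $s_i=u+\theta$, and in those of type (iii) substitute $s_i=u$. By symmetry there are $k$ equal terms of each type, and $k\,((k-1)!/k!)^2=1/k$. We obtain
\begin{align*}
&a_k(f)^2(t,\om)+\bE\int_t^{t_1}e^{(u-t)/\delta}\Big(\frac{k+1}\delta a_k(f)^2+\sigma^2a_k(D_uf)^2\\
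&\hspace{5.5cm}+\frac{\eps\sigma^2}{16k}\int_{(0,\tau]}a_{k-1}(D_{u+\theta}f)^2m(d\theta)\Big)du\\
&\quad\le 4\,\bE\,a_k(f)^2(t_1,\om^t_{t_1})+\bE\int_t^{t_1}e^{(u-t)/\delta}\Big(2a_k(f)a_k(h)+\frac{\sigma^2}{16k}a_{k-1}(D_uf)^2\Big)du .
\end{align*}
All terms are finite, and those containing $a_{k-1}$ are absent when $k=0$. Next,
\[
2a_k(f)a_k(h)\le\frac{k+1}\delta a_k(f)^2+\frac\delta{k+1}a_k(h)^2 ,
\]
and the first term cancels against the left side.

Multiply by $(k+1)^3$ and sum over $k\le k_0$. The quantity $a_k(D_uf)^2$ has coefficient $\sigma^2(k+1)^3$ on the left. On the right its coefficient is at most
\[
\frac{\sigma^2(k+2)^3}{16(k+1)}\le\frac{\sigma^2}2(k+1)^2 .
\]
So at least $\frac{\sigma^2}2(k+1)^2a_k(D_uf)^2$ remains on the left, and this covers the atom of $m$ at $0$. The quantity $a_k(D_{u+\theta}f)^2$, for $k<k_0$, has coefficient at least $\frac{\eps\sigma^2}{16}(k+1)^2$. Letting $k_0\to\infty$, we find
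\[
[f]_3^2(t,\om)+\frac{\eps\sigma^2}{16}\,\bE\int_t^{t_1}\!\!\int_{[0,\tau]}[D_{u+\theta}f]_2^2\,m(d\theta)\,du\le4\sup_{\om'}[f]_3^2(t_1,\om')+4\delta\|h\|_I^2 .
\]
Finally, $[\cD f]_2\le K\int[D_{u+\theta}f]_2\,m(d\theta)$, and Jensen's inequality gives \eqref{eq:smoothing}.
\end{proof}

\begin{remark}
For $\tau=0$, \eqref{eq:smoothing} is the usual estimate for backward SDEs. For $0<\tau\le\delta$ we may take $\eta(t,s)=e^{(t-s)/\delta}$ and $\eps=1/4$. The weight then depends only on $s-t$, so the estimate can be iterated over any horizon without loss of radius.
\end{remark}

\begin{lemma}\label{lem:algebra}
At each point $(t,\om)$ the following hold, with constants that do not depend on the weight.
\begin{enumerate}
\item[(a)] $[fg]_2\le3[f]_2[g]_2$.
\item[(b)] $[f]^\circ_3\le\sigma\sqrt\tau\,\sup_s[D_sf]_3$.
\item[(c)] For each $R$ there are $r>0$ and constants $C_l$ such that, if $q\in\cC$ satisfies $|q|\le R$ and $[q]_2^\circ\le r$ at $(t,\om)$, then $[\Phi^{(l)}(q)]_2\le C_l$ for all $l\ge0$.
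\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Leibniz rule gives $a_k(fg)\le\sum_la_l(f)a_{k-l}(g)$. Now use $k+1\le(l+1)+(k-l+1)$, Young's inequality for convolutions, and $\sum_ka_k(f)\le\frac{\pi}{\sqrt6}[f]_2$.

(b) For $k\ge1$ we have $a_k(f)^2=k^{-2}\int\rho(t,s)a_{k-1}(D_sf)^2ds$ and $(k+1)^3k^{-2}\le8k^3$. Also $\int\rho(t,s)ds\le\sigma^2\tau/16$.

(c) Since $\Phi$ is real analytic, there is $r_0>0$ such that the Taylor coefficient of multi-index $\nu$ of $\Phi^{(l)}$, at any point of the ball of radius $R$, is bounded by $C_l'r_0^{-|\nu|}$. Expand $\Phi^{(l)}(q)$ in powers of $\tilde q=q-q(t,\om)$. Only the terms with $|\nu|\le k$ contribute to $a_k$, and $[\tilde q^\nu]_2\le(3r)^{|\nu|}$ by (a). So $r=r_0/6$ works.
\end{proof}

\subsection{Solvability of the Hamilton--Jacobi--Bellman System}\label{sec:solve}

By (A2), $D_sb(t,\om)=0$ for $s>t$, and the same is true of every derivative of $b$. Hence $[\nabla^lb]_2=|\nabla^lb|$. Similarly $[\nabla^lG]_3=|\nabla^lG|$ at time $T$. This is why neither $b$ nor $G$ has to be analytic. We abbreviate $F(\cdot,\cdot,\cD V)$ to $F(\cD V)$.

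\begin{theorem}[Uniqueness]\label{thm:unique}
For any $\tau$, system \eqref{eq:hjb} has at most one smooth solution that is analytic in the memory.
\end{theorem}

\begin{proof}
Let $V$ and $V'$ be two such solutions, and suppose that they agree at time $t_1$. On $I=[(t_1-\delta)^+,t_1]$ take $\eta(t,s)=4\eps e^{(t-t_1)/\delta}$, which satisfies \eqref{eq:eta} for $\eps\le1/4$. By \eqref{eq:analytic} we can fix $\eps$, independently of $\delta$ and $t_1$, so small that Lemma~\ref{lem:algebra}(c) applies to every convex combination of $\cD V$ and $\cD V'$. Then $\|\cD(V-V')\|_I<\infty$ and
\[
[F(\cD V)-F(\cD V')]_2\le C[\cD(V-V')]_2 .
\]
Theorem~\ref{thm:smoothing} gives $\|\cD(V-V')\|_I\le C'\sqrt\delta\,\|\cD(V-V')\|_I$, with $C'$ independent of $\delta$ and $t_1$. For small $\delta$ this norm vanishes, and so $V=V'$ on $I$. Starting from $t_1=T$, finitely many steps cover $[0,T]$.
\end{proof}

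From now on $\tau\le\delta$, $\eta(t,s)=e^{(t-s)/\delta}$ and $\eps=1/4$. For $l\ge0$ put
\[
M_l(V)=\max\Big\{\sup_{I\times\bB}[\nabla^lV]_3,\ \frac\sigma{8K}\sup\|\cD\nabla^lV\|_I\Big\}.
\]
Since $\rho\ge\sigma^2/128$ for $t<s\le t+\tau$, a bound on $M_1(V)$ implies \eqref{eq:analytic} on $I$.

\begin{lemma}[One Step]\label{lem:step}
Let $R\ge1$. There are $\delta\in(0,1]$ and $r'>0$, depending only on $R,\sigma,K,b,\Phi$ and the dimensions, with the following property. Let $\tau\le\delta$, and let $I=[t_0,t_1]$ have length at most $\delta$. Let $\Gamma\in\cC$ be a terminal value at $t_1$ such that $\Gamma_l:=\sup[\nabla^l\Gamma]_3<\infty$ for all $l\ge0$. If
\[
\Gamma_1\le R/4\qquad\text{and}\qquad\sqrt\tau\,(4\Gamma_2+1)\le r',
\]
then there is $V\in\cC$ with $V(t_1,\cdot)=\Gamma$ and source $F(\cD V)$ on $I$. It satisfies $M_1(V)\le R$, $M_2(V)\le4\Gamma_2+1$ and $M_l(V)<\infty$ for all $l$.
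\end{lemma}

\begin{proof}
Let $\mathcal K$ be the convex set of $V\in\cC$ that satisfy the three bounds in the conclusion. Let $\Psi V$ be the functional with terminal value $\Gamma$ and source $F(\cD V)$. For $V\in\mathcal K$ and $q=\cD V$ we have
\begin{equation}\label{eq:two}
\sup[\nabla^lq]_2\le K\sqrt n\,M_{l+1}(V),\qquad\|\nabla^lq\|_I\le\frac{8K}\sigma M_l(V).
\end{equation}
In particular $|q|\le K\sqrt nR$. By Lemma~\ref{lem:algebra}(b), $[q]_2^\circ\le nK\sigma\sqrt\tau M_2(V)\le nK\sigma r'$. Choose $r'$ so that Lemma~\ref{lem:algebra}(c) applies to $q$.

By the chain rule, $\nabla^l(F(q))$ is the sum of $\partial_qF(q)\nabla^lq$, of terms $\nabla^{l-j}b\cdot\nabla^jq_0$ with $j<l$, and of terms
\[
\Phi^{(j)}(q)\,\nabla^{l_1}q\cdots\nabla^{l_j}q,\qquad j\ge2,\quad l_1\ge\dots\ge l_j\ge1,\quad l_1+\dots+l_j=l .
\]
In such a product we use Lemma~\ref{lem:algebra}(a), the second bound in \eqref{eq:two} for the factor $\nabla^{l_1}q$, and the first bound for the other factors. For $l=2$ this gives $CM_1M_2$. For $l\ge3$ we have $l_1\le l-1$ and $l_2+1\le l-1$, so only $M_1,\dots,M_{l-1}$ appear. Hence, for $V,V'\in\mathcal K$,
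\begin{equation}\label{eq:sources}
\begin{aligned}
\|F(\cD V)-F(\cD V')\|_I&\le C_*M_0(V-V'),\\
\|\nabla(F(\cD V))\|_I&\le C_*,\\
\|\nabla^2(F(\cD V))\|_I&\le C_*(1+M_2(V)),\\
\|\nabla^l(F(\cD V))\|_I&\le C_*M_l(V)+P_l(M_1(V),\dots,M_{l-1}(V)),\qquad l\ge3 .
\end{aligned}
\end{equation}
Here the $P_l$ are polynomials. The constant $C_*$ depends only on the quantities listed in the statement, and not on $l$, $\tau$ or $\delta\le1$.

Choose $\delta$ with $2\sqrt\delta\,C_*\le\frac12$. Theorem~\ref{thm:smoothing}, applied to the derivatives of $\Psi V$, gives
\begin{gather*}
M_0(\Psi V-\Psi V')\le\tfrac12M_0(V-V'),\qquad M_1(\Psi V)\le2\Gamma_1+\tfrac12\le R,\\
M_2(\Psi V)\le2\Gamma_2+\tfrac12(1+M_2(V))\le4\Gamma_2+1,\qquad M_l(\Psi V)\le2\Gamma_l+\tfrac12M_l(V)+2P_l .
\end{gather*}
Also $M_0(\Psi0)\le2\Gamma_0$. So the iterates $\Psi^k0$ stay in $\mathcal K$ and converge uniformly. By induction on $l$, they are bounded in every $M_l$. Landau's inequality along lines,
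\begin{equation}\label{eq:landau}
\sup|\nabla f|\le C\big(\sup|f|\,\sup|\nabla^2f|\big)^{1/2},
\end{equation}
then shows that all their derivatives converge uniformly. The limit belongs to $\cC$ and is a fixed point of $\Psi$. It inherits the bounds by Fatou's lemma.
\end{proof}

Let $B^j=\mu^j([0,\tau])$. The \emph{undelayed system} is \eqref{eq:hjb} with $\mu^j$ replaced by $B^j\delta_0$. We write $\cD^0$ for the corresponding operator.

\begin{theorem}[Short Delays]\label{thm:short}
Fix $T,\sigma,b,G,c^j,K$ and the matrices $B^j$. Suppose that the undelayed system has a smooth solution $V^0$. Then there are $\tau_0>0$ and $C$ such that the following holds for all $\tau\le\tau_0$ and all measures $\mu^j$ that satisfy (A1) and have total masses $B^j$. System \eqref{eq:hjb} has a unique smooth solution $V$ that is analytic in the memory, the feedbacks $\widehat a^j(\cD_jV^j)$ form a subgame-perfect Nash equilibrium, and
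\[
\sup|V-V^0|\le C\tau^{1/4}.
\]
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:verif} and~\ref{thm:unique}, only existence and the estimate remain to be proved. We may assume $\tau>0$. Put $R=4(1+\sup|\nabla V^0|)$ and take $\delta$ and $r'$ from Lemma~\ref{lem:step}. Divide $[0,T]$ into $k_*$ intervals of length at most $\delta$. Let $\bar M$ be the result of applying the map $z\mapsto4z+1$ to $\sup|\nabla^2G|$ a total of $k_*$ times. Assume $\tau\le\delta$ and $\sqrt\tau\bar M\le r'$. Constants below may depend on $R$ and $\bar M$, but not on $\tau$ or on the measures.

We apply Lemma~\ref{lem:step} to the intervals in turn, backward from $T$. The condition on $\Gamma_2$ holds at each step by the choice of $\bar M$. The condition on $\Gamma_1$ holds at the first step, because $G=V^0(T,\cdot)$. Suppose that $V$ has been constructed on $[t_*,T]$, with $M_1\le R$ and $M_2\le\bar M$ on each interval. We must show that $[\nabla V]_3\le R/4$ at time $t_*$.

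The difference $V-V^0$ has source $F(\cD^0V)-F(\cD^0V^0)+h_\tau$, where $h_\tau=F(\cD V)-F(\cD^0V)$. The first part is bounded by $C|D_t(V-V^0)|$, and
\begin{equation}\label{eq:err}
|h_\tau(u,\om)|\le C\int|D_{u+\theta}V-D_uV|(u,\om)\,m(d\theta).
\end{equation}
We use the case $\tau=0$ of Theorem~\ref{thm:smoothing} on consecutive short intervals, on each of which the first part is absorbed. For $t_*\le t_1\le T$ this gives
\begin{equation}\label{eq:stab}
\sup_{[t_*,t_1]\times\bB}|V-V^0|^2\le C\sup_\om|V-V^0|^2(t_1,\om)+C\sup_{t\in[t_*,t_1],\,\om}\bE\int_t^{t_1}|h_\tau(u,\om^t_u)|^2du .
\end{equation}

To estimate the last term, cut $[t,T]$ into at most $1+T/\sqrt\tau$ blocks of length at most $\sqrt\tau$. For fixed $s$, the coefficients in Lemma~\ref{lem:ito} for $D_sV$ are bounded in terms of $R$ and $\bar M$. So, if $u$ lies in the block that starts at $u'$,
\[
\bE|D_sV(u,\om^t_u)-D_sV(u',\om^t_{u'})|^2\le C\sqrt\tau .
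\]
We use this with $s=u$ and $s=u+\theta$. At the frozen point $(u',\om^t_{u'})$, the function $s\mapsto D_sV$ has total variation at most $CR$. Therefore
\[
\int_0^T|D_{u+\theta}V-D_uV|^2(u',\om^t_{u'})\,du\le C\tau .
\]
Adding over the blocks gives $\bE\int_t^T|h_\tau|^2du\le C\sqrt\tau$. By \eqref{eq:stab} with $t_1=T$, we have $|V-V^0|\le C\tau^{1/4}$ on $[t_*,T]$.

By \eqref{eq:landau}, it follows that $|\nabla V-\nabla V^0|\le C\tau^{1/8}$. By Lemma~\ref{lem:algebra}(b), $[\nabla V]_3^\circ\le C\sqrt\tau$. Hence
\[
[\nabla V]_3\le|\nabla V|+[\nabla V]_3^\circ\le\sup|\nabla V^0|+C\tau^{1/8}\le R/4
\]
for $\tau\le\tau_0$. The construction therefore continues to time $0$.
\end{proof}

For quadratic control costs, the same estimates give a scale-invariant condition that allows delays of any length.

\begin{theorem}[Arbitrary Delays]\label{thm:any}
Let $b=0$, $c^j(a)=|a|^2/2$ and $L=\sup|\nabla G|$. There is $\eps_0>0$, depending only on $K$, $N$ and the dimensions, such that if
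\[
L^2T\le\eps_0\sigma^2,
\]
then for every $\tau\le T$ system \eqref{eq:hjb} has a unique smooth solution that is analytic in the memory. In particular, the game has a subgame-perfect Nash equilibrium.
\end{theorem}

\begin{proof}
Repeat the proof of Lemma~\ref{lem:step} with $I=[0,T]$, $\delta=T$, $\Gamma=G$ and $R=4L$. Now $F=\Phi$ is a homogeneous quadratic polynomial. Part (a) of Lemma~\ref{lem:algebra} therefore replaces part (c), and no condition on $\Gamma_2$ is needed. By \eqref{eq:two}, the bounds \eqref{eq:sources} hold with $C_*=CR/\sigma$, except that the right side of the second one becomes $C_*R$. For small $\eps_0$ we have $2\sqrt TC_*\le\frac12$. Then $M_1(\Psi V)\le2L+R/2=R$, and the rest of the proof is unchanged.
\end{proof}

\subsubsection{Data Depending on the Current State}

We now remove the hypothesis on $V^0$ in the standard case
\begin{equation}\label{eq:markov}
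b(t,\om)=b(t,\om(t)),\qquad G(\om)=g(\om(T))+\int_0^T\ell(s,\om(s))\,ds .
\end{equation}
Here $b$, $\ell$ and $g$ are measurable in time, smooth in space, and bounded together with each of their spatial derivatives.

\begin{theorem}[Existence of Equilibria]\label{thm:markov}
Assume (A1), (A3) and \eqref{eq:markov}. Then the undelayed system has a smooth solution $V^0$, for every $N$, $T$ and $\sigma>0$. Consequently, for $\tau\le\tau_0$ as in Theorem~\ref{thm:short}, system \eqref{eq:hjb} has a unique smooth solution that is analytic in the memory, and the game has a subgame-perfect Nash equilibrium. Moreover,
\[
\sup|V-V^0|\le C\tau .
\]
\end{theorem}

The bound for the undelayed system in the following proof is of a known type, see \cite{bf,xz} and especially \cite{delarue,jackson}, whose probabilistic approach we follow. We include it because we need it uniformly in $\om$.

\begin{proof}
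Every solution built by Lemma~\ref{lem:step}, backward from $G$, has the following property, which holds for all the iterates $\Psi^k0$, $k\ge1$:
\begin{equation}\label{eq:struct}
V(t,\om)-\int_0^t\ell(s,\om(s))ds\quad\text{depends only on $t$ and }\om|_{[t,T]}.
\end{equation}

\emph{Step 1: reduction.} For $\tau=0$, the step length in Lemma~\ref{lem:step} depends on the terminal value only through $\sup|\nabla\Gamma|$. So it suffices to bound $\nabla V^0$ on any interval $[t_*,T]$ on which $V^0$ has been constructed, independently of $t_*$. It even suffices to bound $D_tV^0(t,\om)$. Indeed, the source of $\nabla V^0$ is then bounded by $C(1+|D_t\nabla V^0|)$, and we can apply Theorem~\ref{thm:smoothing} with $\tau=0$ on consecutive short intervals.

Fix $\om$ and put
\[
v(t,y)=V^0(t,\om+y\one_{[t,T]})-\int_0^t\ell(s,\om(s))ds,\qquad y\in\bR^n .
\]
Below, $b$ and $\ell$ are evaluated at $(t,\om(t)+y)$ and $g$ at $\om(T)+y$. Constants do not depend on $\om$ or $t_*$. Let $q^j=(B^j)^\top\partial_yv^j$, $\al^j=\widehat a^j(q^j)$ and
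\[
\beta=b+\sum_{j=1}^NB^j\al^j,\qquad\beta^i=\beta-B^i\al^i+B^i\int_0^1\widehat a^i(\lambda q^i)\,d\lambda .
\]
By \eqref{eq:struct}, $v$ is a mild solution of $\partial_tv^i+\frac{\sigma^2}2\Delta v^i+\ell^i+F^i=0$ with $v(T,\cdot)=g$. Since $H^i(0)=0$,
\begin{equation}\label{eq:twoforms}
F^i=\beta^i\cdot\partial_yv^i=\beta\cdot\partial_yv^i+c^i(\al^i).
\end{equation}

\emph{Step 2: bounds on the drifts.} Let $\bP$, $\bQ$ and $\bQ^i$ be the laws of the diffusion $Y$ started at $(t,y)$, with volatility $\sigma$ and drift $0$, $\beta$ and $\beta^i$ respectively. These drifts are bounded, so Girsanov's theorem applies. By Lemma~\ref{lem:ito} and \eqref{eq:twoforms},
\[
v^i(t,y)=\bE^{\bQ^i}\Big[g^i+\int_t^T\ell^i\,du\Big]=\bE^{\bQ}\Big[g^i+\int_t^T\big(\ell^i+c^i(\al^i)\big)du\Big].
\]
The first identity gives $|v|\le C$. With $\chi=1+\sum_jc^j(\al^j)$, the second then gives $\bE^{\bQ}\int_t^T\chi\,du\le C$ for every starting point. By the Markov property, $\bE^{\bQ}(\int_t^T\chi\,du)^k\le k!\,C^k$ for all $k$.

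The function $\lambda\mapsto c^i(\widehat a^i(\lambda q))$ is nondecreasing on $[0,1]$, and $c^i$ is strongly convex. Hence $|\beta|^2+|\beta^i|^2\le C\chi$. The densities of $\bP$ and $\bQ^i$ with respect to $\bQ$ are therefore stochastic exponentials of continuous $\bQ$-martingales with BMO norm at most $C$. Such an exponential is bounded in $L^p$, for some $p>1$ and with a bound that depend only on $C$ \cite[Theorem 3.1]{kazamaki}. H\"older's inequality gives
\begin{equation}\label{eq:bmo}
\bE^{\bP}\int_t^T|\beta^i|^2du+\bE^{\bQ^i}\int_t^T|\beta^i|^2du\le C .
\end{equation}

\emph{Step 3: H\"older bound.} Let $\varpi(r)$ be the supremum of $|v^i(t,y)-v^i(t,y')|$ over $i$, $t\in[t_*,T]$ and $|y-y'|\le r$. Take $|y-y'|\le r\le1$. Let $\pi$ and $\pi'$ be the laws of $Y_{(t+r^2)\wedge T}$ under $\bQ^i$, started from $(t,y)$ and $(t,y')$. By \eqref{eq:bmo}, any coupling $(U,U')$ of $\pi$ and $\pi'$ satisfies $\bE|U-U'|\le Cr$. If $t+r^2\ge T$, this gives $|v^i(t,y)-v^i(t,y')|\le Cr$, because $g$ is Lipschitz.

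Suppose that $t+r^2<T$. By \eqref{eq:bmo}, the relative entropies of $\mathcal N(y,\sigma^2r^2\mathrm{Id})$ with respect to $\pi$, and of $\mathcal N(y',\sigma^2r^2\mathrm{Id})$ with respect to $\pi'$, are at most $C$. There is $c_0=c_0(\sigma)>0$ such that, for any Borel set $E$, either the first Gaussian law gives mass at least $c_0$ to $E$, or the second gives mass at least $c_0$ to $E^c$. The entropy inequality then yields
\[
\pi(E)+\pi'(E^c)\ge c_1:=e^{-(C+\log2)/c_0}.
\]
So there is a coupling in which $U=U'$ with probability at least $c_1$. For $\Lambda\ge2$ we have $\varpi(s)\le(1+s/(\Lambda r))\varpi(\Lambda r)$. Therefore
\[
|v^i(t,y)-v^i(t,y')|\le\bE\,\varpi(|U-U'|)+Cr^2\le(1-c_1+C/\Lambda)\varpi(\Lambda r)+Cr^2 .
\]
For a large fixed $\Lambda$ we get $\varpi(r)\le(1-c_1/2)\varpi(\Lambda r)+Cr$ for all $r\le1$. Since $\varpi\le C$, iteration gives $\varpi(r)\le Cr^\nu$ for some $\nu\in(0,1)$.

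\emph{Step 4: gradient bound.} Let $S=\sup|\partial_yv|$, which is finite. We have $|F|\le C(1+S^2)$. Duhamel's formula on $[t,(t+r^2)\wedge T]$ and Step 3 give
\[
S\le C(1+r^{\nu-1}+rS^2),\qquad 0<r\le1 .
\]
If $2CS\ge1$, the choice $r=1/(2CS)$ gives $S/2\le C+C(2CS)^{1-\nu}$. So $S$ is bounded by a constant, and $V^0$ exists on $[0,T]$.

\emph{Step 5: the rate.} Let $V$ be the solution constructed in Theorem~\ref{thm:short}. On $[T-\tau,T]$ we have $|V-V^0|\le C\tau$, because both sources are bounded. Let $u\le T-\tau$, $\theta\le\tau$ and $\psi=e_i\one_{[u,u+\theta)}$. By \eqref{eq:struct}, $|\nabla V[\psi]|\le C\theta$ at time $u+\theta$. The source of $\nabla V[\psi]$ is bounded, so the same estimate holds at time $u$. By \eqref{eq:err}, $|h_\tau|\le C\tau$ on $[0,T-\tau]$. Now apply \eqref{eq:stab} with $t_*=0$ and $t_1=T-\tau$.
\end{proof}

\subsection{Examples}\label{sec:examples}

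\subsubsection{Delayed Repayment}

In the interbank model of \cite{cfms,saporito}, $n=N$, $b=0$ and
\[
dx^j_s=(\al^j_s-\al^j_{s-\tau})ds+\sigma dw^j_s .
\]
More generally, let $\mu^j=e_j(\delta_0-\pi^j)$, where the probability measure $\pi^j$ on $[0,\tau]$ is the repayment schedule of bank $j$. Then $B^j=0$, and $V^0(t,\om)=\bE\,G(\om^t_T)$ is a smooth solution of the undelayed system. Theorem~\ref{thm:short} therefore gives an equilibrium for every horizon and every cost $G\in\cC$, provided that the maturities are short. The banks may have different schedules, and their state costs may be asymmetric, nonconvex and path-dependent. The unbounded quadratic costs of \cite{cfms} are not in $\cC$, so this result complements the explicit analysis given there.

\subsubsection{Two Obstructions}

The first example shows that the condition in Theorem~\ref{thm:any} is sharp up to the value of $\eps_0$. It also shows that the restriction on $\tau$ in Theorem~\ref{thm:short} cannot be dropped.

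\begin{proposition}\label{prop:shock}
Let $n=N=1$, $b=0$, $c(a)=a^2/2$, $\mu^1=\delta_\tau$ and $T=2\tau$. Let
\[
G(\om)=\frac L{2\zeta}\cos\big(\zeta(\om(T)-\om(\tau))\big),\qquad\zeta=\frac1{\sigma\sqrt\tau},
\]
so that $\sup|\nabla G|=L$. The undelayed system has a smooth solution. If $L^2T>8e\sigma^2$, then \eqref{eq:hjb} has none.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ito}, the undelayed system is solved by $-\sigma^2\log\bE\exp(-G(\om^t_T)/\sigma^2)$.

By Theorem~\ref{thm:verif}, a smooth solution $V$ of \eqref{eq:hjb} would be the value function of the control problem. Put $\xi=\om(T)-\om(\tau)$. Starting from $(0,\om)$,
\[
\om_T(T)-\om_T(\tau)=\xi+\int_0^\tau\al_rdr+\sigma(w_T-w_\tau),
\]
and the last term is independent of the others. Averaging over it and minimizing pathwise, we get
\[
V(0,\om)=\min_{z\in\bR}\Big\{\frac{(z-\xi)^2}{2\tau}+\frac{Le^{-1/2}}{2\zeta}\cos\zeta z\Big\}.
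\]
For $\xi=0$ the function in braces is even in $z$. Its second derivative at $z=0$ is negative when $L^2\tau>4e\sigma^2$. It then has two minimizers $\pm z_*\ne0$. So $V(0,\cdot)$, as a function of $\xi$, is touched from above at $0$ by two parabolas with different slopes. It is not differentiable there.
\end{proof}

With one player, the singularity above needs a cost with large curvature. With two players and no noise, smallness of the costs does not help. The proof is the hodograph argument for elliptic Cauchy problems, see \cite{metivier}.

\begin{proposition}\label{prop:hadamard}
Consider \eqref{eq:toy} with $\sigma=0$ and smooth $g^1,g^2$. Suppose that $(g^2)'$ is a negative constant near $0$, that $(g^1)'(0)>0$ and $(g^1)''(0)\ne0$, and that $g^1$ is not analytic at $0$. Then \eqref{eq:toy} has no $C^2$ solution in any neighborhood of $(\tau,0)$ in $\{t\le\tau\}$.
\end{proposition}

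\begin{proof}
For a $C^2$ solution, the pair $(p,q)$ is $C^1$ and satisfies
\[
p_t=(p+q)p_\xi+pq_\xi,\qquad q_t=qp_\xi+(p+q)q_\xi .
\]
Near $(\tau,0)$ we have $p>0>q$, and the Jacobian $p_tq_\xi-p_\xi q_t=pq_\xi^2-qp_\xi^2$ is positive. So $(t,\xi)$ is a $C^1$ function of $(p,q)$ on a half-disc. The flat side of the half-disc lies on the line $q=(g^2)'(0)$, and $t=\tau$ there. The inverse map satisfies
\[
\xi_q=p\,t_p-(p+q)t_q,\qquad\xi_p=q\,t_q-(p+q)t_p .
\]
Eliminating $\xi$ gives $p\,t_{pp}-q\,t_{qq}+2t_p-2t_q=0$ in the weak sense. This is a linear elliptic equation with analytic coefficients and constant Dirichlet data on a flat boundary. Its solution is smooth, and then analytic, up to that boundary \cite{mn}. Hence $\xi$ is an analytic function of $p$ on the flat side. Its inverse $(g^1)'$ is then analytic at $0$, a contradiction.
\end{proof}

\begin{remark}
The hypotheses of Proposition~\ref{prop:hadamard} are unchanged if both costs are multiplied by a small positive number. The same reduced system, with unsmoothed data, also arises for $\sigma>0$ if the costs are $g^i(\int_0^\tau(\al^1_r+\al^2_r)dr)$. The framework of \cite{saporito} allows such costs. Thus, when the costs depend directly on the path of the controls, there may be no $C^2$ solution in the payoff-relevant variables, for any noise level and any length of memory. Our theorems rely on the memory of the controls reaching the costs through the noisy state.
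\end{remark}

\section{Conclusions}

We have shown that the HJB approach to games with delayed controls works beyond the linear-quadratic case, although the system can be of ill-posed type. For additive nondegenerate noise, analytic strongly convex control costs and bounded smooth data that depend on the current state, subgame-perfect equilibria exist on every horizon when the delays are short. Their values converge to those of the undelayed game as the delays vanish.

Several questions remain open. Our uniqueness theorem concerns solutions that are analytic in the memory, and it does not exclude other smooth solutions or equilibria in discontinuous strategies. The counterexample for long delays uses a path-dependent cost, so it does not determine the best threshold in Theorem~\ref{thm:markov}. Our constants depend on $N$, and a mean field limit would require uniform ones. Finally, we have not treated state-dependent or controlled volatility.

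\end{document}
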